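# Labels, Pairs, and Secrecy: How Many Sufficient Labels Can Be Released?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient label states whether two records share a class. Duan, Chang, and Príncipe proposed storing such labels in place of class labels as a form of encryption. We ask how many randomly chosen sufficient labels can be released before they decrypt themselves. For $c$ balanced classes and uniformly chosen pairs, the largest safe average number of pairs containing a given record is
$$c-\theta^\star\frac{c}{\log c}+O\Big(\frac{c}{\log^2c}\Big),$$
where $\theta^\star\approx0.194$ is an explicit constant. Below this point, the pairs allow no attacker to beat random guessing, even with the help of $o(N)$ full labels on the $N$ records. For large $c$, the threshold is smaller than the Kesten–Stigum value $c-1$. We also find the optimal accuracy above the threshold. It jumps from $1/c$ to about $0.17/\log c$, and it is asymptotic to $2/(\pi\log c)$ at the Kesten–Stigum value. Finally, we give the asymptotic threshold and accuracy for curators who rebalance same-class against different-class pairs.

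## 1. Introduction

Consider a curator who holds $N$ records with sensitive labels $Y_1,\ldots,Y_N\in\{1,\ldots,c\}$. The curator withholds these labels and publishes, for some pairs of records, the bit $T(Y_i,Y_j)=\mathbb 1(Y_i=Y_j)$. How many such bits can be published before they give the classes away?

The question comes from Duan et al. (2023), who call these bits sufficient labels and put them to two uses. As training data, more pairs give better classifiers. As an encryption of the labels, more pairs give weaker protection. Those authors describe the two ends of this trade-off, a perfect matching and the set of all pairs, and leave its quantitative study open. Their fixed training sets lie between the two ends, with a record occurring in 4 to 32 pairs on average.

Suppose that each record occurs in $d$ uniformly random pairs on average. There are two natural guesses for the critical $d$. At $d=c$, chains of same-class pairs begin to connect a positive fraction of each class. At $d=c-1$, the Kesten–Stigum value, linearized belief propagation begins to amplify a signal (Saade et al., 2016). We show that, with many classes, the encryption fails before either point. The same-class pairs join some records into finite groups of size about $\log^2c$. These groups take part in so many different-class pairs that they determine one another's classes.

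**Contributions**

We prove the following results.

1. For a curator who releases same-class and different-class pairs at separate rates, we locate the boundary of secrecy up to a factor $1+O(1/\log c)$. The estimate is uniform over all same-class rates below the percolation point.
2. For uniformly chosen pairs, we determine the threshold to second order, including the constant $\theta^\star$.
3. Above the threshold, we determine the asymptotic fraction of labels that the best attacker recovers.

As in the discussion of encryption strength by Duan et al., we study what can be deduced from the pairs themselves. Informative input features can only help an attacker. Our attacks therefore remain valid when such features are present, but our secrecy guarantees do not cover them.

**Paper Structure**

Section 2 sets up the problem and states the results. Section 3 discusses earlier work, Section 4 applies the results to the training sets of Duan et al., and Section 5 concludes. The appendices contain all proofs.

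## 2. A Theoretical Framework for Decrypting Sufficient Labels

We fix the setting in Section 2.1 and describe an attack in Section 2.2. After an overview in Section 2.3, the three theorems follow in Sections 2.4–2.6.

### 2.1 Notations and Settings

#### 2.1.1 Some Notations

Logarithms are natural, $c\ge3$, and $L=\log c$. We write $[c]=\{1,\ldots,c\}$ and use $\|\cdot\|$ for the Euclidean norm. The uniform distribution on $[c]$ is $u$. For a distribution $\mu$ on $[c]$, let $D(\mu)=\sum_z\mu(z)\log(c\mu(z))$.

The limit $N\to\infty$ is always taken first, with the other parameters fixed. "With high probability" (w.h.p.) refers to this limit. Decimal values of constants are numerical evaluations and are not used in proofs.

#### 2.1.2 Data

The labels $Y=(Y_1,\ldots,Y_N)$ are independent and uniform on $[c]$.

**Definition 1 (Random Release).** Let $a\ge0$ and $b>0$, and put $\lambda_1=ac$ and $\lambda_0=bc/(c-1)$. Given $Y$, each pair $\{i,j\}$ is published with its sufficient label, independently and with probability $\lambda_{T(Y_i,Y_j)}/N$. The *release* is $Q=(E_0,E_1)$, where $E_t$ is the set of published pairs with sufficient label $t$.

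On average, a record occurs in $a$ same-class pairs and $b$ different-class pairs. The *uniform release of degree $d$* is the case $\lambda_0=\lambda_1=d$, in which the choice of pairs ignores the labels. It has $a=d/c$ and $b=(c-1)a$. We allow other ratios because Duan et al. oversample same-class pairs to improve training.

#### 2.1.3 Attacker and Accuracy

A release cannot reveal the names of the classes, so we measure accuracy up to renaming.

**Definition 2 (Accuracy and Secrecy).** Define
$$\mathrm{Acc}=\limsup_{N\to\infty}\ \sup_{\hat Y}\ \mathbb E\max_{\sigma}\frac1N\big|\{i:\hat Y_i=\sigma(Y_i)\}\big|,$$
where $\hat Y$ ranges over all estimators based on $Q$, and $\sigma$ over permutations of $[c]$. The release is *secret* if $\mathrm{Acc}=1/c$.

Any diverging number of randomly chosen full labels suffices to find an asymptotically best $\sigma$. Secrecy is a statement about the labeling as a whole, since each published pair still discloses its own bit.

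A *hint* is a random variable $W$ that takes $e^{o(N)}$ values and depends arbitrarily on $(Y,Q)$. One fully-labeled example per class is a hint, and so is any collection of $o(N)$ full labels. **All our upper bounds on accuracy, including the secrecy statements, hold for attackers with a hint.** Our lower bounds use no hint and also hold with $\liminf$ in place of $\limsup$.

An attacker may discard pairs at random, so $\mathrm{Acc}$ is nondecreasing in $a$ and $b$. Let $b^\star(a,c)$ be the supremum of the $b$ for which the release is secret. Let $d^\star(c)$ be the supremum of the $d$ for which the uniform release is secret.

#### 2.1.4 Blocks

A *block* is a connected component of the graph $([N],E_1)$. Within each class, this graph is an Erdős–Rényi graph whose mean degree tends to $a$. For $a\le1$, the fraction of the vertices of such a graph that lie in components of size $k$ converges in probability to
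$$p_k=\frac{e^{-ak}(ak)^{k-1}}{k!},$$
and $\sum_{k\ge1}p_k=1$ (Erdős and Rényi, 1960). Define
$$n_k=\frac{p_k}{k},\qquad \rho_k=\sum_{j\ge k}p_j,\qquad \nu_k=\sum_{j\ge k}n_j .$$
There are about $\nu_kN$ blocks of size at least $k$, and they contain about $\rho_kN$ records. For $\beta>0$, put
$$\Phi(\beta)=\sup_{k\ge1}\Big(\frac\beta2\rho_k^2-\nu_k\Big).\tag{1}$$
The terms tend to $0$ as $k\to\infty$, so $\Phi\ge0$. For $a<1$, put
$$B(a)=\inf_{k:\,\rho_k>0}\frac{2\nu_k}{\rho_k^2}.$$
Then $\Phi(\beta)>0$ exactly when $\beta>B(a)$.

### 2.2 How to Decrypt Sufficient Labels

All our lower bounds on accuracy are attained by one attack.

i. Step 1 (Merging): Compute the blocks from $E_1$.

ii. Step 2 (Coloring): Draw a label for every block from the joint posterior distribution given $Q$. In particular, blocks joined by a pair in $E_0$ receive different labels.

iii. Return: The resulting labeling of the records.

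Step 2 may take exponential time. This is appropriate here, because the protection under study is meant to hold against any attacker.

### 2.3 Overview of Theoretical Results

1. (Section 2.4) Secrecy ends when a record occurs in about $B(a)\,c\log c$ different-class pairs.
2. (Section 2.5) As $a\to1$, we have $B(a)\sim(1-a)/\theta^\star$. This gives the threshold of the uniform release.
3. (Section 2.6) Above the threshold, the optimal accuracy is asymptotic to $\rho_k$, where $k$ is the maximizer in Eq. 1 for $\beta=b/(c\log c)$.

### 2.4 Finding the Largest Secret Release

**Theorem 1.** Let $c\ge3$ and $0\le a<1$. Then $2(1-a)\le B(a)\le72(1-a)$, and the following hold.

(i) The release is not secret if $b>B(a)\,cL$.

(ii) The release is secret if $b<B(a)\,cL\cdot\dfrac{(1-1/c)^2}{1+144/L}$.

(iii) The release is secret if $b<2(1-a)(c-1)\log(c-1)$.

In particular, $b^\star(a,c)=(1+O(1/\log c))\,B(a)\,c\log c$, with an absolute implied constant.

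Parts (i) and (ii) match asymptotically. Part (iii) is the more useful guarantee for moderate $c$. Since $B(a)\to0$ as $a\to1$, monotonicity shows that no release with $a\ge1$ is secret.

#### 2.4.1 Interpretations: Large Blocks Give Each Other Away

Restrict attention to the blocks of size at least $k$. Their labels carry $\nu_kNL$ nats of entropy. About $b\rho_k^2N/2$ different-class pairs join two such blocks, and each pair supplies about $1/c$ nats. The information supplied minus the entropy is $NL$ times the expression in Eq. 1, with $\beta=b/(cL)$.

Theorem 1 says that secrecy is lost once this difference is positive for some $k$. It also says that, asymptotically, no subtler combination of partial information succeeds sooner.

### 2.5 Uniform Pairs Lose Secrecy Before the Kesten–Stigum Bound

For $\theta\ge0$ and $s>0$, define
$$P_\theta(s)=\int_s^\infty\frac{e^{-\theta^2v/2}}{\sqrt{2\pi}\,v^{3/2}}\,dv,\qquad V_\theta(s)=\int_s^\infty\frac{e^{-\theta^2v/2}}{\sqrt{2\pi}\,v^{5/2}}\,dv,$$
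and let
$$\theta^\star=\max_{s>0}\frac{P_1(s)^2}{2V_1(s)}\approx0.194 .$$

**Theorem 2.** For every $c\ge3$, we have $d^\star(c)\ge c-c/(1+2\log(c-1))$. As $c\to\infty$,
$$d^\star(c)=c-\theta^\star\frac{c}{\log c}+O\Big(\frac c{\log^2c}\Big).$$

A curator who stops just short of the Kesten–Stigum value $c-1$ therefore exceeds the safe degree by about $0.194\,c/\log c$. The uniformity in Theorem 1 is essential here, because the threshold occurs where $1-a$ is of order $1/\log c$.

### 2.6 Releasing More Sufficient Labels Means Exposing Smaller Blocks

We now determine how much is lost beyond the threshold.

**Theorem 3.** Let $c\to\infty$.

(i) Consider uniform releases with $d\le c$ and $(1-d/c)\log c\to\theta\in[0,\theta^\star)$. Then
$$\mathrm{Acc}\sim\frac{\xi(\theta)}{\log c},$$
where $\xi(\theta)$ is the largest solution of $\xi=P_\theta(1/\xi)$. In particular, $\mathrm{Acc}\sim2/(\pi\log c)$ at both $d=c-1$ and $d=c$.

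(ii) Fix $a\in[0,1]$, and let $b/(c\log c)\to\beta\in(0,\infty)$. If $\Phi(\beta)>0$ and the maximizer $k$ in Eq. 1 is unique, then $\mathrm{Acc}\to\rho_k$.

As $\theta$ increases to $\theta^\star$, the value $\xi(\theta)$ decreases to about $0.17$. For $\theta>\theta^\star$, Theorem 2 gives $\mathrm{Acc}=1/c$ for all large $c$. On this scale, the loss of secrecy is thus a jump.

In part (ii), the maximizer is unique for all but countably many $\beta$ with $\Phi(\beta)>0$. The limiting accuracy is a staircase in $\beta$, and each step exposes a further range of block sizes. For $a=0$ there is a single step, from $0$ to $1$ at $\beta=2$.

## 3. Related Work

### 3.1 Learning From Same-Class Labels

Bao et al. (2018), Hsu et al. (2019), and Duan et al. (2023) train classifiers from same-class labels. The view of these labels as an encryption is due to Duan et al. The literature on same-cluster queries concerns exact recovery, for which non-adaptive schemes need order $N^2$ queries in the worst case (see Black et al., 2025). We study linearly many pairs and any improvement over guessing.

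### 3.2 Recovering Classes From Sparse Graphs

**Labeled block models.** Definition 1 is a noiseless case of the labeled stochastic block model of Heimlicher et al. (2012). The closest earlier work is that of Saade et al. (2016), who study clustering from sparse random pairwise measurements. They conjecture that three efficient algorithms succeed above an explicit degree, which equals $c-1$ for sufficient labels. For two classes, recovery is impossible below that degree (Lelarge et al., 2013). Theorem 2 shows that this impossibility fails for many classes and measures by how much.

The entropy-contraction method of Gu and Polyanskiy (2023), applied to our two types of pairs, reaches secrecy up to $c-(1+o(1))c/\log c$. It gives no attack. We know of no earlier determination of the second-order term or of the optimal accuracy.

**Unlabeled block models.** Abbe and Sandon (2015) and Banks et al. (2016) showed that inefficient algorithms can cross the Kesten–Stigum bound in the ordinary block model. The former also sample a typical solution, as our attack does. Chin et al. (2025) treat a growing number of classes, and a recent preprint proves that the bound is sharp for three classes (OpenAI, 2026). These models have one type of edge, whereas our results come from the interaction of two. Kanade et al. (2014) study the effect of a few revealed labels.

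**Planted coloring.** The case $a=0$ is planted graph coloring, where the threshold is known more precisely than Theorem 1 gives it (Bapst et al., 2016; Coja-Oghlan et al., 2018). The latter work characterizes thresholds for a class of models by an infinite-dimensional variational problem. Our contribution is an explicit solution for $a>0$ that remains valid as the block sizes become heavy-tailed.

We borrow two ideas from this area. Lemma 4 is a conditional form of the planting argument of Achlioptas and Coja-Oghlan (2008). Treating the overlap matrix one row at a time follows Achlioptas and Naor (2005). Each step in Theorem 3(ii) resembles an all-or-nothing transition (Niles-Weed and Zadik, 2020).

**Efficient attackers.** Theorem 1.14 of Kunisky (2024), specialized to Definition 1, applies when $a+b/(c-1)^2<1$. It shows that functions of low coordinate degree then cannot strongly separate a release from one with independent entries. For uniform releases, the condition is $d<c-1$. That result concerns testing, but it suggests that the remaining protection between $d^\star(c)$ and $c-1$ is computational.

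## 4. Case Study: Auditing Sufficiently-Labeled Training Sets

The fixed training sets of Duan et al. (2023) contain $2N$ or $4N$ pairs for ten classes, and $8N$ or $16N$ pairs for one hundred classes. We model each as a random release in which a share $f$ of the pairs are same-class, so that $a=fd$ and $b=(1-f)d$. Table 1 evaluates Theorem 1(iii) and the condition $a\ge1$.

**Table 1.** Secrecy as $N\to\infty$ at the degrees used by Duan et al. The entries are calculated, not simulated.

| Classes $c$ | Degree $d$ | $f$ for uniform pairs | Secret if $f\le$ | Not secret if $f\ge$ |
|---|---|---|---|---|
| 10 | 4 | 10% | 23.0% | 25% |
| 10 | 8 | 10% | 10.2% | 12.5% |
| 100 | 16 | 1% | 6.14% | 6.25% |
| 100 | 32 | 1% | 3.01% | 3.13% |

With uniform pairs, all four releases are secret. This holds even though, for $d\ge8$, the published pairs connect more than 99.9% of the records. However, there is little room for rebalancing. With ten classes and $d=8$, raising the share of same-class pairs from 10% to 12.5% ends secrecy. Duan et al. do rebalance their fixed training sets but do not report the share, so we draw no conclusion about those particular sets.

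## 5. Conclusion

We determined how many random sufficient labels can be released when there are many balanced classes, and how much an attacker recovers beyond that point. Both answers come from the maximization in Eq. 1, which compares the entropy of the large blocks with the information in the pairs between them. We have not determined $d^\star(c)$ exactly for small $c\ge3$, and we have not proved that decryption below $c-1$ is computationally hard.

## Appendix A. The Posterior Distribution of the Labels

Here $c$, $a\in[0,1]$, and $b>0$ are fixed, and $N\to\infty$. Write $\operatorname{av}_x=\frac1c\sum_{x\in[c]}$, and put
$$\beta=\frac b{cL},\qquad\gamma=\frac{bc}{(c-1)^2},\qquad h=\nu_1L+\frac b2\log\Big(1-\frac1c\Big).$$

**Typical labelings.** A *labeling* is a vector $y\in[c]^N$ that is constant on blocks. It *splits* a pair if it gives the two records different labels. It is *consistent* if it splits every pair in $E_0$. Let $N_{k,x}(y)$ be the number of blocks of size $k$ with label $x$, and let
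$$\Delta(y)=\sum_{k,x}k\,\Big|\frac{N_{k,x}(y)}N-\frac{n_k}c\Big|.$$
Each term of $\Delta(Y)$ tends to $0$ in probability by Section 2.1.4. The arrays $kN_{k,x}(Y)/N$ and $kn_k/c$ both sum to $1$, so $\Delta(Y)\to0$ in probability.

Let $m=|E_0|$. Choose $\delta_N\to0$ so that w.h.p. $\Delta(Y)\le\delta_N$ and $|m/N-b/2|\le\delta_N$. Call $y$ *typical* if $\Delta(y)\le\delta_N$. In the counting arguments we condition on $E_1$, on such an $m$, and on $Y$ being typical. All error terms are uniform over this conditioning and over typical labelings.

Let $M(y)$ be the total number of pairs split by $y$. For consistent $y$,
$$\Pr(Y=y,\,Q)=c^{-N}\Big(\frac{\lambda_1}N\Big)^{|E_1|}\Big(\frac{\lambda_0}N\Big)^{m}\Big(1-\frac{\lambda_1}N\Big)^{\binom N2-M(y)-|E_1|}\Big(1-\frac{\lambda_0}N\Big)^{M(y)-m}.\tag{2}$$
Every typical $y$ has $M(y)=(1-1/c+o(1))N^2/2$. Let $\mathcal P$ be the set of all $(y,E)$ such that $y$ is typical and $E$ is a set of $m$ pairs split by $y$. By Eq. 2, the conditional law of $(Y,E_0)$ is within a factor $e^{o(N)}$ of the uniform law on $\mathcal P$. Given $Y$ as well, $E_0$ is exactly uniform among the sets of $m$ pairs split by $Y$.

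Let $Z=Z(E_0)$ be the number of typical consistent labelings.

**Lemma 4.** For every $\eta>0$, w.h.p. $\log Z\ge N(h+L\Phi(\beta)-\eta)$.

**Proof.** Fix $k$. Partition $\mathcal P$ into parts $\mathcal P_v$ according to the restriction $v$ of the labeling to the blocks of size at least $k$. Consider a nonempty part.

Permuting labels among blocks of the same size $j<k$ preserves both typicality and $v$. By Stirling's formula, at least $\exp(N(\nu_1-\nu_k)L-o(N))$ typical labelings restrict to $v$. Hence
$$|\mathcal P_v|\ge e^{N(\nu_1-\nu_k)L-o(N)}\binom{(1-1/c-o(1))N^2/2}{m}.$$

Every $E$ occurring in $\mathcal P_v$ avoids the $(\rho_k^2/c+o(1))N^2/2$ pairs to which $v$ assigns equal labels. For any $z>0$, the number of $(y,E)\in\mathcal P_v$ with $Z(E)\le z$ is therefore at most
$$z\binom{(1-\rho_k^2/c+o(1))N^2/2}{m}.$$
Use $m=(b/2+o(1))N$ and $\log(1-\rho_k^2/c)\le-\rho_k^2/c$. These elements form a fraction of $\mathcal P_v$ that is at most
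$$z\exp\Big(-N\Big[h+L\Big(\frac\beta2\rho_k^2-\nu_k\Big)\Big]+o(N)\Big).$$
The same bound holds for $\Pr(Z\le z)$, because the law is within $e^{o(N)}$ of uniform. Choose $k$ within $\eta/(2L)$ of the supremum in Eq. 1, and take $\log z=N(h+L\Phi(\beta)-\eta)$. ∎

**Profiles.** Let $y,y'$ be typical. Let $\mu_{x,k}$ be the empirical distribution of the $y'$-labels of the blocks that have size $k$ and $y$-label $x$. If there are no such blocks, set $\mu_{x,k}=u$. We call this family the *profile* of $(y,y')$. Put $\mu_x=\sum_kp_k\mu_{x,k}$. By typicality,
$$R(x,z):=\frac1N|\{i:y_i=x,\ y_i'=z\}|=\frac{\mu_x(z)}c+o(1).\tag{3}$$
Define
$$F(y,y')=\operatorname{av}_x\Big[\frac\gamma2\|\mu_x-u\|^2-\sum_kn_kD(\mu_{x,k})\Big].$$

**Lemma 5.** Let $W$ be a hint. Draw $Y'$ from the posterior given $(Q,W)$, conditionally independently of $Y$. For every $\eta>0$, w.h.p. both $Y$ and $Y'$ are typical and
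$$F(Y,Y')\ge L\Phi(\beta)-\eta .$$

**Proof.** The pair $(Y',Q)$ has the same law as $(Y,Q)$. Thus $Y'$ is consistent and w.h.p. typical.

Condition on $E_1$, $m$, and a typical $Y$. Fix a typical $y'$. By Eq. 3, the fraction of the pairs split by $Y$ that are also split by $y'$ is
$$\frac{1-2/c+\sum_{x,z}R(x,z)^2}{1-1/c}+o(1)=\Big(1-\frac1c\Big)\Big(1+\frac{\sum_x\|\mu_x-u\|^2}{(c-1)^2}\Big)+o(1).$$
The probability that $y'$ is consistent is at most the $m$th power of this fraction, and hence at most
$$\exp\Big(N\Big[\frac b2\log\Big(1-\frac1c\Big)+\frac\gamma2\operatorname{av}_x\|\mu_x-u\|^2\Big]+o(N)\Big).$$
By the entropy bound for multinomial coefficients, the number of $y'$ with a given profile is at most
$$\exp\Big(\sum_{k,x}N_{k,x}(Y)\big(L-D(\mu_{x,k})\big)\Big)=\exp\Big(N\Big[\nu_1L-\operatorname{av}_x\sum_kn_kD(\mu_{x,k})\Big]+o(N)\Big).$$
At most $\sqrt{2N}$ distinct block sizes occur, so there are at most $(N+1)^{c^2\sqrt{2N}}=e^{o(N)}$ profiles.

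Let $\mathcal B$ be the set of typical consistent $y'$ with $F(Y,y')<L\Phi(\beta)-\eta$. The three bounds give
$$\mathbb E|\mathcal B|\le\exp\big(N(h+L\Phi(\beta)-\eta)+o(N)\big).$$
By Markov's inequality and Lemma 4, w.h.p. $|\mathcal B|\le e^{-\eta N/2}Z$.

By Eq. 2, each typical consistent labeling has posterior probability at most $e^{o(N)}/Z$ given $Q$. Conditioning on $W$ multiplies this by at most $1/\Pr(W\mid Q)$. Since $W$ takes $e^{o(N)}$ values, w.h.p. $\Pr(W\mid Q)\ge e^{-\eta N/4}$. Therefore, w.h.p.,
$$\Pr(Y'\in\mathcal B\mid Y,Q,W)\le e^{-\eta N/4+o(N)}.\qquad∎$$

**From profiles to accuracy.** Fix $j$ with $\rho_j>0$, and put $\mu_x^{\ge j}=\sum_{k\ge j}p_k\mu_{x,k}$. For typical $y,y'$,
$$\max_\sigma\frac1N|\{i:y'_i=\sigma(y_i)\}|\ge\frac1{\rho_j}\operatorname{av}_x\|\mu_x^{\ge j}\|^2-o(1).\tag{4}$$
To see this, consider the matrix with rows $\mu_x^{\ge j}/\rho_j$. Its row sums are $1$, and its column sums are $1+o(1)$ by typicality of $y$ and $y'$. By compactness and Birkhoff's theorem, it is within $o(1)$ of a convex combination of permutation matrices. The agreement under $\sigma$ is at least $\operatorname{av}_x\mu_x^{\ge j}(\sigma(x))-o(1)$. Averaging over the convex combination gives Eq. 4.

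For upper bounds, take any attacker and append its best permutation $\sigma$ to its hint. The result is still a hint, which we call $W$. Let $\pi_i$ be the posterior of $Y_i$ given $(Q,W)$. The attacker's expected accuracy is at most
$$\frac1N\sum_i\mathbb E\max_z\pi_i(z),\qquad\text{and}\qquad\|\pi_i\|^2=\Pr(Y_i=Y_i'\mid Q,W).\tag{5}$$

## Appendix B. Proof of Theorem 1

For $t\in[0,1]^{\mathbb N}$, write $\rho(t)=\sum_kp_kt_k$ and $\nu(t)=\sum_kn_kt_k$. For every $a\in[0,1]$ and every $\beta>0$,
$$\frac\beta2\rho(t)^2-\nu(t)\le\Phi(\beta).\tag{6}$$
This is clear if $\rho(t)=0$. Otherwise, let $s=\beta\rho(t)$ and $j=\lceil1/s\rceil$. The left side equals
$$\sum_kp_kt_k\Big(s-\frac1k\Big)-\frac{s^2}{2\beta}\le s\rho_j-\nu_j-\frac{s^2}{2\beta}\le\frac\beta2\rho_j^2-\nu_j .$$

**Bounds on $B=B(a)$.** Let $\chi=1/(1-a)$. The first three moments of the Borel distribution $(p_k)$ are $\chi$, $\chi^3$, and $(1+2a)\chi^5$. The Cauchy–Schwarz inequality gives $\rho_k^2\le\chi\nu_k$, so $B\ge2/\chi$.

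For the other direction, take $t_k=\min\{1,(k/(3\chi^2))^2\}$. Then $\nu(t)\le1/(9\chi^3)$. Since $\min\{1,w^2\}\ge w^2-w^3/2$ for $w\ge0$, we also have $\rho(t)\ge1/(18\chi)$. Eq. 6 with $\Phi(B)=0$ gives $B\le2\nu(t)/\rho(t)^2\le72/\chi$.

**Part (i).** Here $\beta=b/(cL)>B$, so $\Phi(\beta)>0$. Apply Lemma 5 with no hint. As $D\ge0$, w.h.p.
$$\operatorname{av}_x\|\mu_x\|^2=\frac1c+\operatorname{av}_x\|\mu_x-u\|^2\ge\frac1c+\frac{2(L\Phi(\beta)-\eta)}\gamma .$$
Eq. 4 with $j=1$ gives $\mathrm{Acc}\ge1/c+2L\Phi(\beta)/\gamma>1/c$.

**A criterion for secrecy.** Suppose that some $\Gamma>\gamma$ satisfies
$$\frac\Gamma2\Big\|\sum_kp_k\mu_k-u\Big\|^2\le\sum_kn_kD(\mu_k)\tag{7}$$
for all sequences $(\mu_k)$ of distributions on $[c]$. Then $F\le-\frac{\Gamma-\gamma}2\operatorname{av}_x\|\mu_x-u\|^2$. Since $\Phi\ge0$, Lemma 5 shows that every $\mu_x$ tends to $u$ in probability, whatever the hint.

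By Eq. 3, the fraction of records on which $Y$ and $Y'$ agree then tends to $1/c$. By Eq. 5, $\frac1N\sum_i\mathbb E\|\pi_i-u\|^2\to0$. As $\max_z\pi_i(z)\le1/c+\|\pi_i-u\|$, the release is secret.

**Part (ii).** The hypothesis says that $\gamma<\Gamma:=BL/(1+144/L)$. We verify Eq. 7.

Let $g=\Gamma(\sum_kp_k\mu_k-u)$, whose coordinates sum to zero. Let $\Lambda_k=\log\big(\frac1c\sum_ze^{kg_z}\big)$. The Gibbs variational inequality gives $D(\mu_k)\ge k\langle g,\mu_k\rangle-\Lambda_k$. Multiplying by $n_k$ and summing,
$$\sum_kn_kD(\mu_k)\ge\frac{\|g\|^2}\Gamma-\sum_kn_k\Lambda_k .$$
The left side of Eq. 7 is $\|g\|^2/(2\Gamma)$. It therefore suffices to prove $\sum_kn_k\Lambda_k\le\|g\|^2/(2\Gamma)$.

Let $\psi(w)=e^w-1-w$, so that $0\le\psi(w)\le\psi(|w|)$. Then
$$\Lambda_k=\log\Big(1+\frac1c\sum_z\psi(kg_z)\Big)\le\sum_z\log\Big(1+\frac{\psi(k|g_z|)}c\Big).$$
For $w\ge0$, we claim that
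$$\log(1+\psi(w)/c)\le(w-L)_++w^2/L^2 .$$
If $w\le L$, this holds because $\psi(w)/w^2$ is increasing and $\psi(L)\le c$. If $w\ge L$, the left side is at most $\log(1+e^{w-L})\le w-L+\log2$.

Next, for $w>0$ and $j=\lceil L/w\rceil$, the definition of $B$ gives
$$\sum_kn_k(kw-L)_+=w\rho_j-L\nu_j\le w\rho_j-\frac{BL}2\rho_j^2\le\frac{w^2}{2BL}.$$
Combining these estimates with $\sum_kn_kk^2=\chi$ and $\chi B\le72$, we obtain
$$\sum_kn_k\Lambda_k\le\|g\|^2\Big(\frac1{2BL}+\frac\chi{L^2}\Big)\le\frac{\|g\|^2}{2\Gamma}.$$

**Part (iii).** We use the critical point of the Curie–Weiss–Potts model (Ellis and Wang, 1990). In our notation, it states that for $c\ge3$ every distribution $\mu$ on $[c]$ satisfies
$$D(\mu)\ge\kappa\|\mu-u\|^2,\qquad\kappa=\frac{(c-1)\log(c-1)}{c-2}.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\Big\|\sum_kp_k\mu_k-u\Big\|^2\le\chi\sum_kn_k\|\mu_k-u\|^2 .$$
So Eq. 7 holds with $\Gamma=2\kappa/\chi$. The hypothesis implies $\gamma<\Gamma$, because $c(c-2)<(c-1)^2$. ∎

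## Appendix C. Proof of Theorem 2

The first claim is Theorem 1(iii) with $a=d/c$ and $b=(c-1)a$.

For the second, let $\varepsilon=1-a\in[0,1/2]$ and $\vartheta=\sqrt{2(a-1-\log a)}=\varepsilon(1+O(\varepsilon))$. Stirling's formula gives
$$p_k=e^{O(1/k)}\,\frac{e^{-\vartheta^2k/2}}{a\sqrt{2\pi}\,k^{3/2}}.$$
Compare the $j$th term of each sum defining $\rho_k$ and $\nu_k$ with the corresponding integral over $[j,j+1]$. Uniformly in $k\ge1$ and $\varepsilon\in[0,1/2]$, this gives
$$\rho_k=e^{O(\varepsilon+1/k)}P_\vartheta(k),\qquad\nu_k=e^{O(\varepsilon+1/k)}V_\vartheta(k).\tag{8}$$
A change of variables shows that, for $w>0$,
$$P_{w\theta}(s)=wP_\theta(w^2s),\qquad V_{w\theta}(s)=w^3V_\theta(w^2s).\tag{9}$$

Let $G=P_1^2/(2V_1)$. This function is smooth and positive on $(0,\infty)$. It is $O(\sqrt s)$ as $s\to0$ and tends to $0$ as $s\to\infty$. Hence its maximum $\theta^\star$ is attained, and $G(s)=O(\min\{1,\sqrt s\})$. In particular, $G(\vartheta^2k)/k=O(\varepsilon)$. For $\varepsilon>0$, Eqs. 8 and 9 now give
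$$\frac{\rho_k^2}{2\nu_k}=e^{O(\varepsilon+1/k)}\frac{G(\vartheta^2k)}\vartheta=\frac{G(\vartheta^2k)+O(\varepsilon)}\vartheta .$$
The points $\vartheta^2k$ have spacing $\vartheta^2$, and $G$ is smooth near a maximizer. Taking the supremum over $k$ yields
$$B(1-\varepsilon)=\frac\varepsilon{\theta^\star}(1+O(\varepsilon))\qquad(\varepsilon\to0).$$

Now take the uniform release with $\varepsilon=(\theta^\star/L)(1\pm C/L)$, where $C$ is a constant. Then
$$b=c\,(1+O(1/L)),\qquad B(a)\,cL=c\,(1\pm C/L)(1+O(1/L)).$$
Once $L\ge2C$, the implied constants do not depend on $C$. For a large enough $C$ and all large $c$, Theorem 1(ii) applies with the plus sign and Theorem 1(i) applies with the minus sign. Since $d=c(1-\varepsilon)$, monotonicity completes the proof. ∎

## Appendix D. Proof of Theorem 3

For every $a\in[0,1]$, Stirling's formula and $ae^{1-a}\le1$ give
$$p_k=e^{1-a}(ae^{1-a})^{k-1}\frac{k^{k-1}e^{-k}}{k!}\le2k^{-3/2}.$$
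Consequently, whenever $\rho_k>0$,
$$\rho_k\le\frac6{\sqrt k},\qquad\sum_{j<k}jp_j\le4\sqrt k\le\frac{24}{\rho_k}.\tag{10}$$
Both parts of the theorem follow from one lemma.

**Lemma 6.** Let $c\to\infty$, and let $a\in[0,1]$ and $\beta=b/(cL)$ depend on $c$, with $1/(2L)\le\beta=O(1)$. Put $\delta=L^{-1/4}$ and $\beta_\pm=(1\pm\delta)\beta$. Suppose that the supremum defining $\Phi(\beta_\pm)$ is attained at $k_\pm$. Suppose also that both $r_\pm:=\rho_{k_\pm}$ are asymptotic to $\xi\beta$ for a constant $\xi>0$. Then $\mathrm{Acc}\sim\xi\beta$.

**Proof.** Let $\tau=e^{-\sqrt L}$. For each $c$ and each hint, Lemma 5 shows that w.h.p. $Y$ and $Y'$ are typical and $F(Y,Y')\ge L\Phi(\beta)-\tau$. We analyze any profile satisfying this inequality. Below, $o(\cdot)$ and $O(\cdot)$ refer to $c\to\infty$ and are uniform over such profiles.

*Step 1: Reduction to heavy entries.* Define
$$A_x=\{x\}\cup\{z:\mu_x(z)\ge\tau\},\qquad t_{x,k}=\mu_{x,k}(A_x),\qquad q_x=\sum_{z\in A_x}\mu_x(z)^2 .$$
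Write $t_x=(t_{x,k})_{k\ge1}$. Then $|A_x|\le2/\tau$, $q_x\le\rho(t_x)^2$, and $\|\mu_x-u\|^2\le q_x+\tau$.

Let $\ell=L-2\sqrt L$, so that $e^\ell=c\tau^2$. The Gibbs inequality with the test function $\ell\,\mathbb 1_{A_x}$ gives
$$D(\mu_{x,k})\ge\ell\,t_{x,k}-\log\big(1+e^\ell|A_x|/c\big)\ge\ell\,t_{x,k}-2\tau .$$
Put $\beta'=\gamma/\ell$. For large $c$ we have $\beta\le\beta'\le\beta_+$, and $\beta'-\beta=O(\beta/\sqrt L)=o(\delta\beta)$.

The function $\Phi$ is convex, and $r_+^2/2$ is a subgradient at $\beta_+$. Hence
$$\Phi(\beta')-\Phi(\beta)\le(\beta'-\beta)r_+^2/2=o(\delta\beta^3).$$
Also $\tau=o(\delta\beta^3)$. Dividing the inequality for $F$ by $\ell$, and using $\Phi\ge0$, we obtain
$$\operatorname{av}_x\Big[\frac{\beta'}2q_x-\nu(t_x)\Big]\ge\Phi(\beta)-O(\tau)\ge\Phi(\beta')-o(\delta\beta^3).\tag{11}$$

*Step 2: Small blocks contribute little.* Write $t_x=t_x^<+t_x^\ge$, where the two parts are supported on $k<k_+$ and $k\ge k_+$. Let $\alpha_x=\rho(t_x^<)$. Apply Eq. 6 at $\beta_+$ to the sequence $t_x^<+\mathbb 1(k\ge k_+)$. Since $k_+$ is a maximizer, this gives
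$$\frac{\beta_+}2(\alpha_x^2+2\alpha_xr_+)\le\nu(t_x^<).\tag{12}$$
Because $\rho(t_x^\ge)\le r_+$, we have $q_x\le\rho(t_x^\ge)^2+\alpha_x^2+2\alpha_xr_+$. Combine this with Eq. 12, and with Eq. 6 at $\beta'$ for $t_x^\ge$, to get
$$\frac{\beta'}2q_x-\nu(t_x)\le\Phi(\beta')-\Big(1-\frac{\beta'}{\beta_+}\Big)\nu(t_x^<).$$
Here $1-\beta'/\beta_+\sim\delta$. Eq. 11 and then Eq. 12 give
$$\operatorname{av}_x\nu(t_x^<)=o(\beta^3),\qquad\operatorname{av}_x\alpha_x^2=o(\beta^2).\tag{13}$$

*Step 3: The lower bound.* Eq. 6 at $\beta_-$ gives
$$\operatorname{av}_x\Big[\frac{\beta_-}2q_x-\nu(t_x)\Big]\le\Phi(\beta_-)\le\Phi(\beta')-\frac{\beta'-\beta_-}2r_-^2 .$$
Subtract this from Eq. 11 and use $\beta'-\beta_-\ge\delta\beta$. The result is $\operatorname{av}_xq_x\ge r_-^2-o(\beta^2)$.

The triangle inequality gives $\sqrt{q_x}\le\|\mu_x^{\ge k_+}\|+\alpha_x$. Together with Eq. 13, this shows that
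$$\operatorname{av}_x\|\mu_x^{\ge k_+}\|^2\ge(\xi^2-o(1))\beta^2 .$$
Take no hint, and apply Eq. 4 with $j=k_+$ as $N\to\infty$. We conclude that $\mathrm{Acc}\ge(\xi-o(1))\beta$.

*Step 4: The upper bound.* We use Eq. 5. As $N\to\infty$, the blocks of size at least $k_+$ contribute at most $r_+$. Let $\mathcal S$ be the set of remaining blocks, which is determined by $Q$. Let $\pi_S$ be the posterior of the label of block $S$. By the Cauchy–Schwarz inequality, the blocks in $\mathcal S$ contribute at most
$$\mathbb E\frac1N\sum_{S\in\mathcal S}|S|\,\|\pi_S\|\le\Big(\mathbb E\frac1N\sum_{S\in\mathcal S}|S|^2\Big)^{1/2}\Big(\mathbb E\frac1N\sum_{S\in\mathcal S}\|\pi_S\|^2\Big)^{1/2}.$$
By bounded convergence, the first expectation on the right tends to $\sum_{k<k_+}kp_k$. This is $O(1/\beta)$ by Eq. 10.

The second expectation is $1/N$ times the expected number of blocks in $\mathcal S$ on which $Y$ and $Y'$ agree. For typical labelings, that number divided by $N$ equals $\operatorname{av}_x\sum_{k<k_+}n_k\mu_{x,k}(x)$, up to an error that vanishes as $N\to\infty$. Since $x\in A_x$, this is at most $\operatorname{av}_x\nu(t_x^<)=o(\beta^3)$.

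The blocks in $\mathcal S$ therefore contribute $o(\beta)$, and $\mathrm{Acc}\le r_++o(\beta)$. ∎

**Proof of part (ii).** The terms in Eq. 1 tend to $0$ as the index grows, uniformly over bounded values of the parameter. A unique maximizer with positive value therefore remains the maximizer in a neighborhood of $\beta$. Lemma 6 applies with $k_\pm=k$ and $\xi=\rho_k/\beta$. ∎

**Proof of part (i).** Here $\beta$ and $\beta_\pm$ are asymptotic to $1/L$, and $\vartheta L\to\theta$. Write $k=sL^2$. By Eqs. 8 and 9, uniformly for $s$ in compact subsets of $(0,\infty)$,
$$L\rho_k=P_\theta(s)+o(1),\qquad L^3\Big(\frac{\beta_\pm}2\rho_k^2-\nu_k\Big)=\varphi(s)+o(1),\qquad\varphi:=\frac{P_\theta^2}2-V_\theta .\tag{14}$$

We first control the two ends of the range. By Eq. 10, the rescaled objective is at most $O(1/s)$ for all $k$. By Eq. 8, $\nu_k\ge k^{-3/2}/C$ for $k\le L^2$ and some constant $C$. The rescaled objective is thus at most $O(1/s)-s^{-3/2}/C$ for $s\le1$, which is negative when $s$ is below a small constant.

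Next we maximize $\varphi$. It tends to $-\infty$ at $0$ and to $0$ at $\infty$. It also takes a positive value. For $0<\theta<\theta^\star$, this follows from $P_\theta(s)^2/(2V_\theta(s))=G(\theta^2s)/\theta$. For $\theta=0$, it follows from $\varphi(s)=1/(\pi s)-O(s^{-3/2})$.

With $\omega(s)=sP_\theta(s)$, differentiation gives
$$\varphi'(s)=\frac{|P_\theta'(s)|}s\,(1-\omega(s)),\qquad\omega''(s)=\frac{|P_\theta'(s)|}2\,(\theta^2s-1).$$
If $\theta=0$, then $\omega(s)=\sqrt{2s/\pi}$ is increasing. If $\theta>0$, then $\omega'$ decreases from $+\infty$ and afterwards increases to $0$. In that case $\omega$ rises from $0$ and then falls back to $0$.

Since $\varphi$ takes a positive value, $\omega$ must exceed $1$ somewhere. So $\varphi$ increases up to the smallest root $s_\theta$ of $\omega=1$ and then decreases. If there is a second root, $\varphi$ increases from there to $0$. Hence $s_\theta$ is the unique global maximizer, and $\varphi(s_\theta)>0$.

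By Eq. 14 and the bounds at the two ends, maximizers $k_\pm$ exist for large $c$ and satisfy $k_\pm/L^2\to s_\theta$. Consequently,
$$L\rho_{k_\pm}\to P_\theta(s_\theta)=1/s_\theta=\xi(\theta).$$
Lemma 6 gives $\mathrm{Acc}\sim\xi(\theta)/L$. For $\theta=0$ we have $s_0=\pi/2$, so $\xi(0)=2/\pi$. ∎
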